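# Long-Horizon Limits and Bounded Memory for Finite Forward-Backward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Forward-Backward Markov Decision Process (FB-MDP), one sequence of actions drives a state that evolves from the start of the horizon and an unseen state that evolves from its end. This work studies such problems as the horizon $T$ grows. For every fixed finite, time-homogeneous FB-MDP, we prove that the set of attainable laws of the rescaled vector reward path converges along residue classes of $T$. The modulus depends only on the forward dynamics and cannot be reduced in general. Moreover, every attainable law is approximated within $\varepsilon$ by a controller whose memory and number of timing signals depend on the model and on $\varepsilon$, but not on $T$. No ergodicity is assumed, and the bounds are not quantitative. With a larger modulus, both results extend to partial observation and to finite cascades of hidden chains that run in either direction of time. For finite partially observable MDPs no modulus is needed, which extends the classical convergence of average values to the whole law of the reward path.

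## 1 Introduction

Reinforcement learning over long horizons relies on two facts about finite Markov decision processes (MDPs). The attainable average rewards settle down as the horizon grows, and good policies do not become more complicated. Both facts survive partial observation when the criterion is an expected scalar average (Rosenberg et al., 2002; Chatterjee et al., 2022).

Anonymous (n.d.) introduced FB-MDPs to model tasks, such as wireless caching, in which a quantity like latency obeys a recursion from the final time. That work seeks Pareto-optimal trade-offs between forward and backward rewards, using policies that read the current forward state. It leaves two basic questions open. Do the attainable trade-offs have a limit for long horizons? Can policies of bounded size approach them?

The existing theory does not answer these questions. It reaches a good regime and then stays there, which works because later actions cannot undo earlier rewards. In an FB-MDP, the very last action can change every backward reward. A policy must therefore enter a regime from one end of the horizon, leave it towards the other end, and finish at exactly the right step. Indeed, the limit can fail to exist, and policies without memory can lose a constant (Section 4.2).

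We show that for a fixed finite, time-homogeneous model, periodicity is the only obstruction. The contributions are as follows.

(1) We prove that the attainable laws of the rescaled reward path converge along residue classes of the horizon. At any fixed accuracy, controllers with boundedly many memory states and timing signals suffice for all horizons (Theorem 4.1). The theorem holds for a class of models that contains FB-MDPs and partially observable MDPs (POMDPs).

(2) For FB-MDPs with an observed forward state, we obtain a modulus from the forward dynamics alone (Theorem 4.2) and show that it is sharp (Proposition 4.1). For POMDPs, the attainable laws of the reward path converge with no modulus (Corollary 4.2).

(3) We give a mechanism for stretching a policy to a longer horizon. It rests on a second-moment bound for detours inserted at random times, and needs no mixing or filter stability.

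**Notation:** $\|\cdot\|$ is the maximum norm of a vector or of a vector-valued path, and $\|\cdot\|_1$ is the sum of absolute entries. We write $\operatorname{supp}$ for the set of positions of positive entries, $|h|$ for the length of a word, and $\operatorname{avg}$ for the uniform average over a finite set.

## 2 Preliminaries

### 2.1 Pareto Optimality and Convergence of Sets

A point of a compact set $\mathcal R\subset\mathbb R^m$ is *Pareto optimal* if no other point of $\mathcal R$ is at least as large in every coordinate. It is *weakly Pareto optimal* if no point is strictly larger in every coordinate.

Convergence of sets is always in the Hausdorff distance. If $\mathcal R_T\to\mathcal R$, then every Pareto-optimal point of $\mathcal R$ is a limit of Pareto-optimal points of $\mathcal R_T$. Conversely, every such limit is weakly Pareto optimal.

Laws on a compact metric space are compared by the Wasserstein distance
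$$d(\nu,\nu')=\sup\Big\{\int U\,d\nu-\int U\,d\nu' : U \text{ is 1-Lipschitz}\Big\}.$$
This distance is jointly convex, and it makes the space of laws compact.

### 2.2 Forward-Backward Markov Decision Process

A finite FB-MDP has forward states $\mathcal S$, backward states $\mathcal Y$ and actions $\mathcal A$. The initial state $s_1$ and the final state $y_T$ are given and do not vary with $T$. The policy chooses $a_t$ from the forward history, possibly at random, and $s_{t+1}\sim P_f(\cdot\mid s_t,a_t)$. After the forward trajectory is complete, the backward states are drawn by
$$y_{t-1}\sim P_b(\cdot\mid y_t,s_t,a_t).$$
Step $t$ earns $r_t=r(s_t,y_t,a_t)\in[0,1]^m$.

The model of Anonymous (n.d.) is the case where $P_b$ ignores $s_t$. It is *action-coupled* if in addition $r=[r^f(s,a),r^b(y,a)]$. Its objective, divided by $T$, is
$$\mathbf J=[J^f,J^b]=\frac1T\,\mathbb E\sum_{t=1}^T\big[\gamma^{t-1}r^f_t,\ \gamma^{T-t}r^b_t\big].\tag{1}$$

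We study a finer object. The *reward path* $Z_T:[0,1]\to[0,1]^m$ is the linear interpolation of
$$Z_T(t/T)=\frac1T\sum_{k=1}^t r_k .$$
Its coordinates start at zero, are nondecreasing and are 1-Lipschitz. Such paths form a compact space of diameter one. Let $\mathcal P_T$ be the set of laws of $Z_T$ over all policies.

### 2.3 Two-Sided Models

The proofs use a description in which the hidden state has no preferred direction of time. Let $\mathcal X$, $\mathcal A$ and $\mathcal O$ be finite sets of hidden states, actions and observations. Each *letter* $e=(a,o)$ has a nonnegative matrix $M_e$ indexed by $\mathcal X$. For a word $h=e_1\cdots e_t$ and hidden states $\xi=(\xi_0,\dots,\xi_t)$, put
$$M_h=M_{e_1}\cdots M_{e_t},\qquad M_h[\xi]=\prod_{k=1}^tM_{e_k}(\xi_{k-1},\xi_k).$$
Fix a nonnegative column vector $\omega$. A nonnegative row vector $\alpha$ is *admissible* if
$$\alpha\omega=1,\qquad \sum_{o}\alpha M_hM_{a,o}\,\omega=\alpha M_h\omega\quad\text{for all }h,a.\tag{2}$$
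A *two-sided model* consists of these data, an admissible vector $\alpha_0$, and rewards $r_t=r(x_{t-1},e_t,x_t)\in[0,1]^m$.

A *stopped policy* $\beta$ either chooses an action or stops after each word. It may randomize, and it stops within a bounded time. Let $\beta(h)$ be the probability that, when fed the observations of $h$, it plays the actions of $h$ and then stops. The *weight* of the path $(h,\xi)$ is $\beta(h)M_h[\xi]$, and we put $M_\beta=\sum_h\beta(h)M_h$. From an admissible $\alpha$, the *probability* of the path is
$$\alpha(\xi_0)\,\beta(h)\,M_h[\xi]\,\omega(\xi_{|h|}).\tag{3}$$
Pruning the policy tree with (2) shows that these probabilities sum to one. Two further facts follow directly from (2) and (3).

* **Causality.** The law of the first $t$ letters does not depend on what the policy does later. After $h$, action $a$ yields observation $o$ with probability $\alpha^hM_{a,o}\omega$. Here $\alpha^h=\alpha M_h/(\alpha M_h\omega)$ is again admissible.
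* **Markov property.** Given a prefix $h$ of length $t$, the trajectory from $x_t$ onwards follows (3) with initial vector $\alpha^h$. Given also that trajectory, the law of $x_0,\dots,x_{t-1}$ depends only on $h$ and $x_t$.

Both facts also hold at stopping times and conditionally on the policy's coins.

An FB-MDP is a two-sided model. Take $x_t=(s_{t+1},y_t)$, $\alpha_0(s,y)=\mathbf 1\{s=s_1\}$, $\omega(s,y)=\mathbf 1\{y=y_T\}$, and
$$M_{a,o}\big((s,y),(s',y')\big)=\mathbf 1\{o=s'\}\,P_f(s'\mid s,a)\,P_b(y\mid y',s,a).$$
Summing out the backward chain gives (2). The same argument allows a partially observed forward state. It also allows finitely many further hidden chains, each running in either direction and driven by the preceding chains. A POMDP is the case where $\omega$ is the all-ones vector and each $\sum_oM_{a,o}$ is stochastic.

The *outcome* of a trajectory is $(x_0,Z_T,x_T)$. Two outcomes are at distance one if their boundary states differ, and at distance $\|Z-Z'\|$ otherwise. Let $\mathcal L_T$ be the set of outcome laws of policies with horizon $T$. It is the convex hull of the laws of deterministic policies.

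A *controller of size $s$* has at most $s$ memory states and receives a *tick* at no more than $s$ prescribed times. It draws each action from a distribution determined by its memory. It updates the memory, possibly at random, from the current memory, the new letter and the presence of a tick. It has no other access to time.

## 3 Stretching a Policy

We convert a policy $\pi$ of large horizon $T$ into a controller for a much larger horizon $T'$. Table 1 outlines the mechanism. Throughout,
$$q=\operatorname{lcm}\big(1,2,\dots,2^{|\mathcal X|^2}\big).$$

**Table 1: The stretching mechanism**

| Step | Operation |
|---|---|
| 1. Sampling | Choose one random time in each of $K$ equal parts of $[0,T]$. |
| 2. Dwelling | At each chosen time, pause $\pi$ and take a detour of about $T'/K$ steps that sustains the local reward rate. Then resume $\pi$. |
| 3. Rewinding | Near the end, repeat a few short pieces of $\pi$ so as to finish exactly at $T'$. |

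Delete the hidden states that lie on no path of positive weight from $\operatorname{supp}\alpha_0$ to $\operatorname{supp}\omega$. This changes no law and preserves (2).

**Lemma 3.1.** *There is $C\ge1$ such that, for all admissible $\alpha$, words $h$ and stopped policies $\beta$,*
$$\|\alpha M_h\|_1\le C\,\alpha M_h\omega,\qquad \|M_\beta\|_1\le C,\qquad \|M_\beta\,\omega\|\le C .$$

*Proof.* See Appendix B.1. □

### 3.1 Detours

Fix a deterministic policy $\pi$ of horizon $T$ and an integer $n\ge1$. For each word $h$ with $n\le|h|\le T$, let $w$ denote its last $n$ letters. Choose a stopped policy $\beta_h$, called the *detour*. Choose also a set of *successful* paths $(u,\xi)$, each of which satisfies
$$\operatorname{supp}M_{wu}=\operatorname{supp}M_w.\tag{4}$$
Let $G_h(x,x')$ be the total weight under $\beta_h$ of the successful paths from $x$ to $x'$. On a trajectory of $\pi$ whose first $t$ letters are $h$, define
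$$f_t=\frac{(M_wG_h)(x_{t-n},x_t)}{M_w(x_{t-n},x_t)} .$$

For $\mathbf t=(t_1,\dots,t_K)$, the policy $\pi[\mathbf t]$ inserts a detour after step $t_i$ of $\pi$, for each $i$. Letters produced during detours are withheld from $\pi$ and from the choice of later detours.

The *skeleton* of a trajectory of $\pi[\mathbf t]$ consists of the word shown to $\pi$, the first and last hidden states, and the hidden states at the ends of the detours. For $\pi$ itself, the skeleton consists of its word, $x_0$, $x_T$ and $x_{t_1},\dots,x_{t_K}$.

**Lemma 3.2.** *There is $F\ge1$, depending only on the model and $n$, such that $f_t\le F$. If $t_1\ge n$ and $t_{i+1}-t_i\ge n$ for all $i$, then every function $\psi$ of the skeleton satisfies*
$$\mathbb E^{\pi[\mathbf t]}\big[\psi\,\mathbf 1\{\text{all detours succeed}\}\big]=\mathbb E^\pi\Big[\psi\prod_{i}f_{t_i}\Big].\tag{5}$$
*Moreover, for an integer interval $I\subseteq[n,T]$ and $\bar f_I=\operatorname{avg}_{t\in I}f_t$,*
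$$\mathbb E^\pi(\bar f_I-1)^2\le 2\,(1-\mathbb E^\pi\bar f_I)+\frac{2nF^2}{|I|}.\tag{6}$$

*Proof.* See Appendix B.2. □

**Remarks.** A detour at a fixed time may distort the hidden trajectory a great deal. By (6), the distortion averages out when the time is random and detours usually succeed. The length of the detour does not enter the bound.

### 3.2 Rewinding

**Lemma 3.3.** *Fix a multiple $J\ge0$ of $q$. For every deterministic policy $\pi$ of horizon $H$, there is a policy $\pi^+$ of horizon $H+J$ with the following property. From every admissible initial vector, the joint laws of the first and last hidden states under $\pi$ and $\pi^+$ are within $O(H^{-1/4})$ in total variation. The implied constant depends only on the model and $J$.*

*Proof.* See Appendix B.3. □

## 4 Evaluation

### 4.1 Analytical Results

**Theorem 4.1.** *Fix a finite two-sided model.*

*(i) For every residue $\rho$, the sets $\mathcal L_T$ converge to a compact convex set $\mathcal L^{(\rho)}$ as $T\to\infty$ with $T\equiv\rho\pmod q$.*

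*(ii) For every $\varepsilon>0$ there is $s$ such that, for every $T$, each law in $\mathcal L_T$ is within $\varepsilon$ of the outcome law at horizon $T$ of a controller of size $s$.*

*Proof.* See Appendix C. □

For reward paths of FB-MDPs, a much smaller modulus suffices. An *end component* of the forward MDP is a set of state-action pairs whose transitions stay among its states and connect them strongly (de Alfaro, 1997). Maximal end components have disjoint state sets. The *period* of such a component is that of the Markov chain which chooses uniformly among its actions. Let $q_f$ be the least common multiple of these periods.

**Theorem 4.2.** *For every finite FB-MDP with an observed forward state, the sets $\mathcal P_T$ converge along each residue class modulo $q_f$. In particular, they converge if all maximal end components of the forward MDP are aperiodic, whatever the backward dynamics.*

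*Proof.* See Appendix D. □

**Corollary 4.1.** *Fix a finite action-coupled FB-MDP, and let $\gamma_T\in(0,1]$ satisfy $T(1-\gamma_T)\to c<\infty$. The sets of attainable objectives (1) converge along each residue class modulo $q_f$. For each $\varepsilon>0$, controllers of a size independent of $T$ come within $\varepsilon$ of every Pareto-optimal point.*

*Proof.* Uniformly over policies, (1) differs by $o(1)$ from the expectation of
$$\Big[\int_0^1e^{-c\tau}\,dZ^f_T(\tau),\ \int_0^1e^{-c(1-\tau)}\,dZ^b_T(\tau)\Big].$$
Integration by parts shows that this is a Lipschitz function of $Z_T$. Apply Theorems 4.2 and 4.1(ii). For the finitely many small horizons, store the whole history. □

**Corollary 4.2.** *For every finite POMDP, the sets $\mathcal P_T$ converge. Hence $\max_\pi\mathbb E^\pi U(Z_T)$ converges for every continuous function $U$ of the reward path. For each $\varepsilon>0$, controllers of a size independent of $T$ attain this maximum within $\varepsilon$.*

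*Proof.* Let $\mathcal P^{(\rho)}$ be the set of path marginals of $\mathcal L^{(\rho)}$. In a POMDP, appending an action leaves the law of the earlier steps unchanged and moves the reward path by $O(1/T)$. Thus $\mathcal P^{(\rho)}\subseteq\mathcal P^{(\rho+1)}$ for all $\rho$, and these $q$ sets coincide. The remaining claims follow from Theorem 4.1 and the uniform continuity of $\nu\mapsto\int U\,d\nu$. □

**Remarks.** Because the results concern laws, they cover nonlinear scalarizations, variance penalties and time-varying preferences.

No computable rate of convergence exists. A blind MDP, read in reverse, is an FB-MDP with one forward state and the same finite-horizon values. A computable rate would let one approximate its long-run value, which is undecidable (Madani et al., 2003).

### 4.2 Ablation Study

We now show that neither the modulus nor the memory can be removed. Both examples are action-coupled and have $\gamma=1$.

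**Proposition 4.1.** *For any positive integers $p_1,\dots,p_k$, there is an FB-MDP with $2+\sum_ip_i$ forward states and $q_f=\operatorname{lcm}(p_1,\dots,p_k)$ such that*
$$\max_\pi\,(J^f+J^b)=1+\frac1k\,\big|\{i:p_i\text{ divides }T\}\big|+O(1/T).$$
*For this FB-MDP, every modulus that gives convergence is a multiple of $q_f$.*

*Proof.* The actions are the pairs $(i,j)$ with $j\in\mathbb Z_{p_i}$. Each chain has these pairs as states, together with a boundary state and an absorbing state. The rewards are $r^f=\mathbf 1\{s=a\}$ and $r^b=\mathbf 1\{y=a\}$. The transitions are as follows.

* From its boundary state, the forward chain moves to $(i,2)$ with $i$ uniform, under any action.
* From its boundary state, the backward chain moves to $(i,-1)$ under action $(i,0)$.
* From $(i,j)$ under action $(i,j)$, the forward chain moves to $(i,j+1)$ and the backward chain to $(i,j-1)$.
* All other transitions lead to the absorbing state.

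Condition on the index $i$ drawn by the forward chain. Earning both rewards at time $t$ requires $t\equiv t-T\pmod{p_i}$. If $p_i$ divides $T$, the actions $(i,t)$ earn both rewards at times $2,\dots,T-1$. Otherwise each step earns at most one in total, and the forward reward alone achieves this from time 2. This proves the formula. Its main term equals 2 exactly when $q_f$ divides $T$, which gives the last claim. □

**Proposition 4.2.** *There is an FB-MDP in which every policy of the form $\pi_t(a_t\mid s_t)$ has $2J^f+J^b\le 3/2+O(1/T)$, while one bit of memory gives $7/4-O(1/T)$.*

*Proof.* The forward state alternates between a blank and a fresh uniform bit. Actions are bits, $y_{t-1}=a_t$, $r^f=\mathbf 1\{s=a\}$ and $r^b=\mathbf 1\{y=a\}$. Playing the last bit seen gives $\mathbf J=[1/2,3/4]+O(1/T)$.

Without memory, the actions are independent. At a time $t$ that shows a bit, put $\eta=|\mathbb P(a_t=1)-1/2|$. Then $\mathbb P(a_t=s_t)\le1-\eta$ and $\mathbb P(a_t=a_{t\pm1})\le1/2+\eta$. Each two steps therefore contribute at most $2(1-\eta)+1+2\eta=3$. □

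## 5 Conclusion

We proved that every finite, time-homogeneous FB-MDP has a long-horizon limit up to a period set by its forward dynamics. Policies that read only the forward state can miss this limit. Bounded memory and a bounded number of timing signals approach it to any fixed accuracy. The argument uses only finiteness, nonnegativity and the normalization (2), so it also gives a limit theorem in law for POMDPs. Effective bounds for structured subclasses, such as caching models, are left for future work.

## References

Anonymous. Multi-objective reinforcement learning for forward-backward Markov decision processes. Manuscript under double-blind review, n.d.

A. Asadi, K. Chatterjee, and D. Lurie. The complexity of approximating the value in revealing POMDPs with long-run average objectives. arXiv:2609.01099, 2026.

T. Brázdil, V. Brožek, K. Chatterjee, V. Forejt, and A. Kučera. Markov decision processes with multiple long-run average objectives. *Logical Methods in Computer Science*, 10(1), 2014.

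K. Chatterjee, R. Saona, and B. Ziliotto. Finite-memory strategies in POMDPs with long-run average objectives. *Mathematics of Operations Research*, 47(1), 2022.

K. Chatterjee, D. Lurie, R. Saona, and B. Ziliotto. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480, 2026.

L. de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford University, 1997.

Z. Feinstein, G. Kováčová, A. Neufeld, and B. Rudloff. Multi-objective Markov decision process: Set-valued Bellman's principle and fixed point perspective. arXiv:2611.12663, 2026.

Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

H. Jaeger. Observable operator models for discrete stochastic time series. *Neural Computation*, 12(6), 2000.

C. Karnam, J. Ma, and J. Zhang. Dynamic approaches for some time-inconsistent optimization problems. *Annals of Applied Probability*, 27(6), 2017.

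J. Kieffer and M. Rahe. Markov channels are asymptotically mean stationary. *SIAM Journal on Mathematical Analysis*, 12(3), 1981.

J. Luo and N. Pappas. Computing the exact Pareto front in average-cost multi-objective Markov decision processes. arXiv:2604.02196, 2026.

O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147, 2003.

J. Renault. Uniform value in dynamic programming. *Journal of the European Mathematical Society*, 13(2), 2011.

D. Rosenberg, E. Solan, and N. Vieille. Blackwell optimality in Markov decision processes with partial observation. *Annals of Statistics*, 30(4), 2002.

P. Schweitzer and A. Federgruen. The asymptotic behavior of undiscounted value iteration in Markov decision problems. *Mathematics of Operations Research*, 2(4), 1977.

X. Venel and B. Ziliotto. Strong uniform value in gambling houses and partially observable Markov decision processes. *SIAM Journal on Control and Optimization*, 54(4), 2016.

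B. Ziliotto. Zero-sum repeated games: Counterexamples to the existence of the asymptotic value and the conjecture maxmin = lim $v_n$. *Annals of Probability*, 44(2), 2016.

# Supplementary Material

## A Related Work

**Forward-backward and multi-objective control.** The FB-MDP model and objective (1) come from Anonymous (n.d.), whose convergence analysis concerns policy-gradient iterations at a fixed horizon. Karnam et al. (2017) study the time inconsistency of controlled backward equations in continuous time. For ordinary MDPs, Schweitzer and Federgruen (1977) establish the periodic behavior of value iteration. Multiple objectives are treated by Brázdil et al. (2014), Luo and Pappas (2026) and Feinstein et al. (2026). These MDP results concern an observed state that moves forward. The matrix description in Section 2.3 is a controlled, nonnegative version of the observable operator models of Jaeger (2000).

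**Long-run control of hidden states.** Rosenberg et al. (2002) prove that finite POMDPs have a uniform value, and Renault (2011) and Venel and Ziliotto (2016) extend this theory. The closest work is Chatterjee et al. (2022), which shows that finite memory, without ticks, suffices for a scalar long-run average. Recent algorithms assume a Doeblin condition (Chatterjee et al., 2026) or revealing observations (Asadi et al., 2026). With two players the limit value can fail to exist (Ziliotto, 2016). In all these works the hidden state moves forward and the criterion is a scalar average.

**Borrowed ideas.** Passing to an invariant measure follows Venel and Ziliotto (2016). Labeling hidden states by reward rate, and restarting from one representative of each labeled support, adapts the super-supports of Chatterjee et al. (2022). The stationary extension in Lemma C.1 is an elementary case of the phenomenon studied by Kieffer and Rahe (1981). Second moments of mixtures of likelihood ratios are a standard tool in detection theory (Ingster and Suslina, 2003). The new ingredient is to control these moments through (2), which allows a policy to resume after a detour and to meet an exact deadline.

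## B Proofs of Lemmas 3.1–3.3

### B.1 Proof of Lemma 3.1

For each $x$, choose a word $g$ with $(M_g\omega)(x)>0$. By (2) and nonnegativity,
$$(\alpha M_h)(x)\,(M_g\omega)(x)\le\alpha M_hM_g\omega\le\alpha M_h\omega .$$
This gives the first bound with some constant $C_0$.

Next choose $g$ with $(\alpha_0M_g)(x)>0$. The first bound gives $\alpha_0M_g\omega>0$, so $\alpha=\alpha_0^g$ is admissible and $\alpha(x)>0$. Then
$$\alpha(x)\sum_{x'}M_\beta(x,x')\le\sum_h\beta(h)\|\alpha M_h\|_1\le C_0 .$$
The other two bounds follow after enlarging the constant. □

In particular, the admissible vectors form a compact set.

### B.2 Proof of Lemma 3.2

The entries of $G_h$ are at most $C$, and there are finitely many words $w$ of length $n$. This gives $F$.

Expand both sides of (5) by (3). Fix the word shown to $\pi$. Sum over the hidden states strictly inside each stretch that consists of a window $w$ and, on the left side, the detour after it. On the left, this stretch contributes $(M_wG_h)(x,x')$. On the right, it contributes $M_w(x,x')f_{t_i}$. The two agree when $M_w(x,x')>0$, and by (4) both vanish otherwise. All other factors coincide, so (5) holds.

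Taking $\psi=1$ in (5) gives $\mathbb E f_t\le1$, and $\mathbb E f_tf_{t'}\le1$ whenever $|t-t'|\ge n$. Hence $\mathbb E\bar f_I^2\le1+2nF^2/|I|$, which implies (6). □

### B.3 Proof of Lemma 3.3

We may assume that $J>0$ and that $H$ is large. Let $b=2^{|\mathcal X|^2}$. Call the word shown to $\pi$ the *record*, and divide it into $W=\lfloor H/b\rfloor$ windows of length $b$ and a remainder.

A window $w$ has $b+1$ prefixes, so two of their matrices have equal support. Let $j$ be the least index such that
$$\operatorname{supp}M_{w_{\le j}}=\operatorname{supp}M_{w_{\le i}}\quad\text{for some }i<j.$$
The *type* of the window is $k=j-i$. It divides $q$, and it is known after step $j$ of the window. To *rewind* is to delete the last $k$ letters from the record at that moment and continue. We rewind at most once per window. Each rewind lengthens the run by $k$.

**Rewinding in a prescribed window.** Fix a type $k$ and an admissible initial vector. Let $g_l$ indicate that window $l$ has type $k$. Consider the policy that rewinds in window $l$ whenever type $k$ occurs there.

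Given the earlier record, the total matrix of the runs that leave $w$ in this window of the record is $(1-g_l)M_w+M'$. Here $M'$ is a sum of boundedly many matrices $M_{w_{\le i}\,u\,w_{>i}}$ with $|u|=k$, each having the same support as $M_w$. Put $\hat g_l=M'(x,x')/M_w(x,x')$, where $x,x'$ are the hidden states at the two ends of the window. Then $0\le\hat g_l\le C_1$ for a constant $C_1\ge1$ depending only on the model.

Consider the joint law of the record, the hidden states at window boundaries and the last hidden state. Relative to its law under $\pi$, it has density $1+\Delta_l$, where $\Delta_l=\hat g_l-g_l$. If we rewind in two windows $l<l'$, the density is $(1+\Delta_l)(1+\Delta_{l'})$.

Let $\psi$ be any function of the record before window $l'$. By causality, rewinding in window $l'$ does not change the mean of $\psi$, whether or not we rewind in window $l$. Therefore
$$\mathbb E^\pi[\psi\Delta_{l'}]=0,\qquad \mathbb E^\pi[\psi\Delta_l\Delta_{l'}]=0.\tag{7}$$

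**One random rewind.** Now toss a coin with head probability $\kappa$ whenever type $k$ occurs, and rewind at the first head only. With $Y_l=\prod_{l'<l}(1-\kappa g_{l'})$, the density is
$$Y_{W+1}+\kappa\sum_lY_l\hat g_l=1+\kappa\sum_lY_l\Delta_l .$$
By (7), the terms $Y_l\Delta_l$ are orthogonal and $\mathbb E Y_l\hat g_l=\mathbb E Y_lg_l$. Since $\kappa\sum_lY_lg_l\le1$,
$$\mathbb E\Big(\kappa\sum_lY_l\Delta_l\Big)^2\le C_1\kappa^2\sum_l\mathbb E\,Y_l(\hat g_l+g_l)\le2C_1\kappa.\tag{8}$$
So the law changes by at most $\sqrt{2C_1\kappa}$ in total variation.

**An exact delay.** Choose a window index $I$ uniformly. Follow $\pi$ through window $I$, and let $k$ be its type. Apply the random rule repeatedly, starting each time with the next window, until $J/k$ rewinds are made. Stop when the record has length $H$.

Compare the versions capped at $j$ and at $j+1$ rewinds. Condition on all letters and coins up to the end of the window of the $j$th rewind, or of window $I$ when $j=0$. From there, the first version is a deterministic policy of fixed horizon and the second adds one random rewind. Thus (8) applies, and the Markov property carries the bound back to $x_0$. Summing over $j$, the joint law of $I$, the record, and the first and last hidden states changes by at most $J\sqrt{2C_1\kappa}$.

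It remains to bound the probability of too few rewinds. In any record, at most $bV$ windows are followed by fewer than $V$ windows of their own type. So window $I$ has at least $V$ such successors, except with probability $bV/W+J\sqrt{2C_1\kappa}$. If it does and the target is missed, then fewer than $J$ of the first $V$ coins were heads. By Markov's inequality this has probability at most $J/(\kappa V)$.

When the target is missed, append arbitrary actions to reach horizon $H+J$. By causality this affects only an event of the probability just bounded. Taking $\kappa=W^{-1/2}$ and $V=\lceil W^{3/4}\rceil$ finishes the proof. □

## C Convergence Analysis

Define $\mathcal L^{(\rho)}$ to be the set of laws $\nu$ with the following property. For every $\varepsilon>0$ there is $s$ such that, for all large $T'\equiv\rho\pmod q$, some controller of size $s$ has outcome law within $\varepsilon$ of $\nu$ at horizon $T'$.

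This set is closed. It is also convex: a controller can choose between two controllers at the start, and count ticks to tell which belong to each.

**Theorem C.1.** *Suppose that deterministic policies $\pi_T$ have outcome laws converging to $\nu$ along a sequence $T\to\infty$ with $T\equiv\rho\pmod q$. Then $\nu\in\mathcal L^{(\rho)}$.*

*Proof of Theorem 4.1.* By Theorem C.1 and compactness, the largest distance from the law of a deterministic policy to $\mathcal L^{(\rho)}$ tends to zero along the residue class. Convexity extends this to all of $\mathcal L_T$.

Conversely, apply the definition of $\mathcal L^{(\rho)}$ to a finite $\varepsilon$-net of it. For all large $T$ in the class, every point of $\mathcal L^{(\rho)}$ is then within $2\varepsilon$ of the law of a controller of one fixed size. This proves (i), and it proves (ii) for large $T$. For the finitely many other horizons, a controller can store the whole history. □

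The rest of this appendix proves Theorem C.1.

### C.1 The Policy Seen from a Typical Time

A *plan* is a collection
$$\theta=\big(\alpha,(a_v,\omega_v)_{v\in\mathcal O^*}\big),$$
with $\alpha$ admissible, $a_v\in\mathcal A$ and $\omega_v\in[0,C]^{\mathcal X}$. Here $v$ ranges over finite sequences of observations. Plans form a compact metrizable product space $\Theta$. Let $u(v)$ be the word produced by the plan's actions when the observations are $v$.

We define a Markov chain on $\Theta$. From $\theta$, observation $o$ occurs with probability $\alpha M_{a_\emptyset,o}\omega$. The next plan $\theta^o$ consists of the updated admissible vector and the subtree below $o$. The map $\theta\mapsto\theta^o$ is continuous wherever this probability is positive, so the chain is Feller. We write $\theta^v$ for the plan reached after observations $v$.

After a history $h$ of length $t$, the policy $\pi_T$ defines a plan $\theta_t$. Its vector is $\alpha_0^h$, its actions are those of $\pi_T$, and $\omega_v=M_\beta\omega$, where $\beta$ is the remainder of $\pi_T$ after $h\,u(v)$. Beyond the horizon, use a fixed action and $\omega_v=\omega$. By causality, $\theta_t$ follows the chain above. For $|v|<T-t$ it satisfies
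$$\omega_v=\sum_oM_{a_v,o}\,\omega_{vo},\qquad \alpha M_{u(v)}\omega_v=\alpha M_{u(v)}\omega.\tag{9}$$
Given $h$, the next $N\le T-t$ steps have the law
$$\mathbb P_\theta(v,\xi)=\alpha(\xi_0)\,M_{u(v)}[\xi]\,\omega_v(\xi_N),\qquad |v|=N,\tag{10}$$
with $\theta=\theta_t$. Write $A_N$ for the average reward over these steps.

Pass to a subsequence along which $\operatorname{avg}_{0\le t<T}\operatorname{Law}(\theta_t)$ converges weakly to some $\mu$. By the Feller property, $\mu$ is invariant. Each relation in (9) is closed, so all of them hold $\mu$-almost surely.

For such plans, (10) defines a Markov chain $(\theta_t,x_t)$. From $(\theta,x)$ it draws $(o,x')$ with probability
$$M_{a_\emptyset,o}(x,x')\,\omega_o(x')/\omega_\emptyset(x).$$
By (9), the measure $\mu(d\theta)\alpha(x)\omega_\emptyset(x)$ is invariant. Denote the stationary law by $\mathbb P_\mu$.

By Birkhoff's theorem, $A_N$ converges almost surely to a shift-invariant vector $\bar r$. Put $\phi(\theta,x)=\mathbb E_\mu[\bar r\mid\theta_0=\theta,x_0=x]$. Then $\phi(\theta_t,x_t)$ is a bounded martingale converging to $\bar r$. It is stationary, so its increments vanish. Hence
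$$\phi(\theta_t,x_t)=\bar r\quad\text{for all }t,\text{ almost surely}.\tag{11}$$

Fix $\delta\in(0,1)$ and define
$$S_\theta=\operatorname{supp}\alpha,\qquad L_\theta=S_\theta\cap\operatorname{supp}\omega_\emptyset .$$
For $x\in L_\theta$, the *label* $\ell_\theta(x)$ is $\phi(\theta,x)$ with each coordinate rounded down to a multiple of $\delta$. Almost every plan has the following two properties.

**(P1)** If $x\in S_\theta$ and $M_{a_\emptyset,o}(x,x')>0$, then $o$ has positive probability and $x'\in S_{\theta^o}$. If moreover $x'\in L_{\theta^o}$, then $x\in L_\theta$ and $\ell_\theta(x)=\ell_{\theta^o}(x')$.

The first part follows from Lemma 3.1. The second follows from (9) and (11).

**(P2)** Along a fixed infinite set $\mathcal N$ of multiples of $q$, the quantity
$$b_N(\theta)=\sum_{|v|=N}\sum_\xi\alpha(\xi_0)M_{u(v)}[\xi]\;\mathbf 1\big\{\xi_N\in L_{\theta^v},\ \|A_N-\ell_{\theta^v}(\xi_N)\|>2\delta\big\}$$
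tends to zero.

To see this, split the sum according to whether $\omega_v(\xi_N)\ge\eta$. By (10), (11), Lemma 3.1 and invariance,
$$\int b_N\,d\mu\le\eta^{-1}\,\mathbb P_\mu\big(\|A_N-\bar r\|>\delta\big)+C\,\mu\big(0<\omega_\emptyset(x)<\eta\text{ for some }x\big).$$
Letting $N\to\infty$ and then $\eta\to0$ gives $b_N\to0$ in $L^1(\mu)$. Some subsequence of the multiples of $q$ then gives almost sure convergence.

Let $\Theta_0$ be the set of plans such that (9), (P1) and (P2) hold at the plan and at every plan reachable from it with positive probability. By invariance, $\mu(\Theta_0)=1$.

### C.2 Sustaining a Reward Rate with Finite Memory

Let $Q$ be the finite monoid of pairs consisting of a Boolean $\mathcal X\times\mathcal X$ matrix and a residue modulo $q$. Put
$$[h]=(\operatorname{supp}M_h,\ |h|\bmod q),$$
so that $[hu]=[h][u]$. Extend the chain of plans to *pairs* $(\theta,\chi)\in\Theta\times Q$ by multiplying $\chi$ on the right by $[e]$ at each letter $e$.

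The *node* of a pair is $(S_\theta,L_\theta,\ell_\theta,\chi)$. There are finitely many nodes. A node $z$ is *recurrent* if some pair in $\Theta_0\times Q$ has node $z$ and, from that pair, $z$ almost surely occurs infinitely often.

**Lemma C.1.** *Under $\mathbb P_\mu$, the node of $(\theta_n,[e_1\cdots e_n])$ is recurrent with probability tending to one as $n\to\infty$.*

*Proof.* Extend the stationary process $(\theta_t,e_t)$ to all integer times, and put
$$R_t=\bigcap_{n\ge1}Q\,[e_{t-n+1}\cdots e_t].$$
This is a decreasing intersection of finite nonempty sets, so it is attained at a finite $n$. Consequently $R_{t+1}=R_t[e_{t+1}]$. The sequence $|R_t|$ is nonincreasing and stationary, hence almost surely constant. Multiplication by $[e_{t+1}]$ is therefore a bijection from $R_t$ to $R_{t+1}$.

Choose $\chi_0$ uniformly in $R_0$ with fresh randomness, and put $\chi_t=\chi_0[e_1\cdots e_t]$. Given the whole process, $\chi_t$ is uniform on $R_t$, so $(\theta_t,\chi_t)$ is stationary. It follows the chain of pairs, because $R_0$ depends only on the past. By Poincaré recurrence, its initial node almost surely occurs infinitely often. Conditioning on the initial pair shows that this node is almost surely recurrent.

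Each element of $R_0$ is chosen with positive probability. So, almost surely, $(\theta_0,\chi)$ has a recurrent node for every $\chi\in R_0$. Finally, $[e_{1-n}\cdots e_0]\in R_0$ for all large $n$, and stationarity gives the claim. □

Fix a recurrent node $z=(S,L,\ell,\chi)$ and a pair that witnesses its recurrence. Every pair reachable from the witness lies in $\Theta_0\times Q$, and from it $z$ almost surely occurs infinitely often. For each node that appears among these pairs, select one such pair as its *anchor*.

The stopped policy $\beta_{z,D}$ keeps a current pair, starting at the anchor of $z$. It plays the action of the current plan and updates the pair by each observation.

1. It plays $D$ blocks of $N$ steps. After each block, it replaces the current pair by the anchor with the same node.
2. It then plays at most $N$ further steps, and stops as soon as the node is $z$. If this happens, it *returns*.

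It also stops, without returning, at any observation that has probability zero under the current plan.

Replacements preserve the node. Hence a returning word $u$ satisfies $\chi[u]=\chi$. For $N\in\mathcal N$, its length is $DN+\sigma$, where $0\le\sigma\le N$ and $q$ divides $\sigma$. Apart from counting blocks, the policy needs only its anchor and the observations of the current block.

Call a path *successful* if it starts in $S$, returns, ends at some $x\in L$, and has average reward within $4\delta$ of $\ell(x)$.

**Lemma C.2.** *There is $N\in\mathcal N$ such that the following holds for every recurrent node $z$ and every $D\ge1/\delta$. Apart from paths of total weight at most $\delta$, every path of $\beta_{z,D}$ that starts in $S$ is successful or ends in $S\setminus L$.*

*Proof.* There are finitely many anchors in total. Let $\underline\alpha$ be the smallest positive entry of their admissible vectors, and let $b^*_N$ be their largest value of $b_N$. Let $p_N$ be the largest probability, from an anchor, of not visiting its target node within $N$ steps. Then $p_N\to0$, and $b^*_N\to0$ along $\mathcal N$.

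Consider paths of positive weight that start in $S$. By (P1) and forward induction, the hidden state always lies in the set $S_\theta$ of the current plan. In particular, the policy meets no observation of probability zero, and returning paths end in $S$.

The first $D$ blocks have total weight at most $C$. Given these blocks and the hidden state at their end, Lemma 3.1 bounds the weight of the non-returning continuations by $Cp_N/\underline\alpha$. So non-returning paths have weight at most $C^2p_N/\underline\alpha$.

Now consider returning paths that end at some $x\in L$. By (P1) and backward induction, the hidden state carries the label $\ell(x)$ at every step. Call a block *bad* if its average reward is more than $2\delta$ from this label.

Fix a block and split each path into the part before it, the block, and the part after it. The outer parts are generated by stopped policies, so each contributes a factor of at most $C$. Thus the paths on which this block is bad have weight at most $C^2b^*_N/\underline\alpha$. It follows that paths with more than $\delta D$ bad blocks have weight at most $C^2b^*_N/(\delta\underline\alpha)$.

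The remaining paths have average reward within $2\delta+\delta+1/D\le4\delta$ of $\ell(x)$. Both exceptional weights tend to zero along $\mathcal N$, uniformly in $D$. □

### C.3 Proof of Theorem C.1

Fix an integer $K\ge1$, and keep $\delta$ and $N$ as above. Below, $O(\cdot)$ hides constants depending only on the model and $K$. The symbol $o(1)$ refers to $T\to\infty$ along the subsequence, with $K$ and $\delta$ fixed. All bounds are uniform in $D\ge1/\delta$. Unmarked expectations are under $\pi_T$.

**Choosing the detours.** By Lemma C.1, choose $n$ so that the probability there exceeds $1-\delta$. Take $F$ from Lemma 3.2 and put $n_1=\lceil nF^2/\delta\rceil$. Let $n_2\ge n_1/\delta$ be a further integer.

A recurrent node $z=(S,L,\ell,\chi)$ *serves* a word $w$ of length $n$ and a plan $\theta$ if:

* $\chi=[w]$;
* the plan has $\alpha(x)<\delta$ for $x\notin S$, and $\omega_\emptyset(x)<\delta$ for $x\in S\setminus L$;
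* $\mathbb P_\theta\big(\xi_0\in L,\ \|A_{n_2}-\ell(\xi_0)\|>2\delta\big)<\delta/F$, computed by (10) over $n_2$ steps.

These conditions are open in $(w,\theta)$. Under $\mathbb P_\mu$, the word $e_1\cdots e_n$ and the plan $\theta_n$ satisfy the first two conditions with their own node. By (11), they satisfy the third with probability tending to one as $n_2\to\infty$. Fix $n_2$ so that they are served with probability greater than $1-2\delta$.

By the Feller property, the law under $\pi_T$ of the last $n$ letters and the current plan, at a uniform time, converges weakly to this stationary law. Since the conditions are open, for large $T$ a uniform time is served with probability greater than $1-2\delta$.

At a served history $h$, choose a serving node $z$ and use the detour $\beta_{z,D}$ with the successful paths of Section C.2. Condition (4) holds because $[w][u]=[w]$. At every other history, use the empty detour and declare that it neither returns nor succeeds. Put $\lambda_t=\ell(x_t)$ if time $t$ is served and $x_t\in L$. Otherwise $f_t=0$, and we put $\lambda_t=0$.

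**One detour usually succeeds.** Consider a served history $h$, whose plan has vectors $\alpha$ and $\omega_\emptyset$. The detour followed by the rest of $\pi_T$ is a stopped policy, so $\alpha M_{\beta_{z,D}}\omega_\emptyset=1$.

Unsuccessful paths start outside $S$, end in $S\setminus L$, or are exceptional in Lemma C.2. By Lemma 3.1, each of these classes contributes at most $C^2\delta$. Thus the success probability is
$$\alpha G_h\omega_\emptyset\ge1-3C^2\delta .$$

For $i=1,\dots,K$, let $I_i$ be a longest integer interval whose cardinality is divisible by $n_1$ inside
$$\big[(i-1)T/K+\sqrt T,\ iT/K-\sqrt T\big].$$
By (5), $\mathbb Ef_t$ is the success probability of a single detour at time $t$. Hence, for large $T$,
$$\operatorname{avg}_{t\in I_i}(1-\mathbb Ef_t)=O(\delta).$$
Partition $I_i$ into intervals $I$ of cardinality $n_1$. Inequality (6) and Cauchy–Schwarz give
$$\mathbb E\,|\bar f_{I_i}-1|\le\operatorname{avg}_{I}\mathbb E\,|\bar f_I-1|=O(\sqrt\delta).\tag{12}$$

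**The labels have the right mean.** Let $A^{(t)}$ be the average of the $n_2$ rewards after time $t$. The third serving condition gives
$$\mathbb E\big[f_t\,\|\lambda_t-A^{(t)}\|\big]\le2\delta\,\mathbb Ef_t+F\cdot\delta/F\le3\delta .$$
On each interval $I$, the vector $A^{(t)}$ varies by at most $n_1/n_2\le\delta$. So (12) yields
$$\mathbb E\,\big\|\operatorname{avg}_{t\in I_i}(f_t-1)A^{(t)}\big\|=O(\sqrt\delta).$$
Put $\bar r_i=K\big(Z_T(i/K)-Z_T((i-1)/K)\big)$. On every trajectory, $\operatorname{avg}_{t\in I_i}A^{(t)}=\bar r_i+o(1)$. For large $T$ we conclude that
$$\mathbb E\,\big\|\operatorname{avg}_{t\in I_i}f_t\lambda_t-\bar r_i\big\|=O(\sqrt\delta).\tag{13}$$

**The controller.** Let $T'\equiv T\pmod q$ be large relative to $T$. Choose $D$ so that
$$KN\le T'-T-KDN<2KN .$$
Draw $t_i\in I_i$ independently and uniformly, and run $\pi_T[\mathbf t]$. If some detour does not return, play a fixed action until time $T'$.

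Otherwise the detours have lengths $DN+\sigma_i$, and the run would end early by
$$J=T'-T-KDN-\sum_i\sigma_i$$
steps. This number is a multiple of $q$ in $[0,2KN)$. It is known before the last $\lfloor\sqrt T\rfloor$ steps of $\pi_T$ begin. Replace those steps by the policy of Lemma 3.3, so that the run ends exactly at $T'$.

This policy is a controller whose size does not depend on $T'$. To see this, give it ticks at times $iDN$ for $i=1,\dots,K$. The $D$ blocks of detour $i$ end exactly $t_i+\sum_{j<i}\sigma_j$ steps after tick $i$. This number is at most $T+KN$, and for large $D$ it is known when the tick arrives. A bounded countdown therefore replaces the block counter. Everything else that the policy stores is bounded in terms of the model, $T$, $K$, $\delta$ and $N$.

**Its law.** Let $U$ be a 1-Lipschitz function of the outcome with values in $[0,1]$. Let $\mathbb E'$ denote expectation under the controller. Let $Z^{\mathbf t}$ be the path that starts at zero and has slope $\lambda_{t_i}$ on $[(i-1)/K,i/K]$. It is a function of the skeleton.

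Suppose that all detours succeed. Each of them lasts $T'/K$ steps, up to an error bounded independently of $T'$. For large $T'$, the actual reward path is thus within $5\delta$ of $Z^{\mathbf t}$ at the points $i/K$, and within $5\delta+1/K$ everywhere.

By Lemma 3.3 and the Markov property, the final replacement changes the joint law of the preceding trajectory and the last hidden state by $o(1)$ in total variation. Identity (5) therefore gives
$$\mathbb E'U\ \ge\ \mathbb E\Big[\operatorname{avg}_{\mathbf t}\ U(x_0,Z^{\mathbf t},x_T)\prod_if_{t_i}\Big]-5\delta-\frac1K-o(1).\tag{14}$$

By (12), (13) and Markov's inequality, with probability $1-O(\delta^{1/4})$ a trajectory of $\pi_T$ satisfies, for all $i$,
$$|\bar f_{I_i}-1|\le\delta^{1/4},\qquad\big\|\operatorname{avg}_{t\in I_i}f_t\lambda_t-\bar r_i\big\|\le\delta^{1/4}.$$
Fix such a trajectory. Let $\tilde{\mathbb E}$ refer to drawing the $t_i\in I_i$ independently with probabilities proportional to $f_{t_i}$. The inner average in (14) equals
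$$\Big(\prod_i\bar f_{I_i}\Big)\,\tilde{\mathbb E}\,U(x_0,Z^{\mathbf t},x_T),$$
and the product is at least $1-K\delta^{1/4}$.

Under $\tilde{\mathbb E}$, the slopes $\lambda_{t_i}$ are independent, lie in $[0,1]^m$, and have means within $2\delta^{1/4}$ of $\bar r_i$. Doob's $L^2$ inequality, applied to each coordinate, gives
$$\tilde{\mathbb E}\,\|Z^{\mathbf t}-Z_T\|\le\frac m{\sqrt K}+2\delta^{1/4}+\frac1K .$$
Substituting into (14),
$$\mathbb E'U\ \ge\ \mathbb E\,U(x_0,Z_T,x_T)-\frac m{\sqrt K}-\frac2K-O(\delta^{1/4})-o(1).$$

The bound is uniform in $U$. The outcome space has diameter at most one, so every 1-Lipschitz function takes values in $[0,1]$ after adding a constant. The error terms therefore bound the distance $d$ between the two outcome laws.

Given $\varepsilon$, choose $K$ large, then $\delta$ small, and then one large $T$ in the subsequence. For all large $T'\equiv\rho\pmod q$, we obtain a controller of fixed size whose law is within $\varepsilon$ of $\nu$. □

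## D Proof of Theorem 4.2

Let $\mathcal P^{(\rho)}$ be the set of path marginals of $\mathcal L^{(\rho)}$. It suffices to prove $\mathcal P^{(\rho)}\subseteq\mathcal P^{(\rho+q_f)}$ for all $\rho$, since $q$ iterations of this inclusion force equality.

Any limit of averaged forward state-action distributions, over horizons tending to infinity, is invariant under some stationary policy. It is supported on the recurrent classes of that policy, which are end components. Thus the expected fraction of steps whose state-action pair lies outside the maximal end components tends to zero, uniformly over policies.

Fix $H$ and $\varepsilon>0$. It follows that there is $H_0$ with the following property. Every policy of horizon at least $H_0$ has a window of $H$ steps within its first $H_0$ steps that, with probability at least $1-\varepsilon$, uses only pairs in maximal end components. These pairs then belong to a single component.

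Given such a policy $\pi$ of horizon $T$, construct a policy of horizon $T+q_f$ as follows.

1. Follow $\pi$ up to the window. If the state lies in no maximal end component, continue arbitrarily.
2. Otherwise, play uniformly among that component's actions for $q_f$ steps.
3. Keep playing uniformly, while privately simulating the continuation of $\pi$ with independent transitions.
4. Once the real and simulated states agree, follow $\pi$ on the simulated history, and extend that history by the real transitions.

The simulated history has exactly the law of $\pi$. While it uses the component's actions, the two states lie in the same cyclic class, because the period divides $q_f$.

There are $j\ge1$ and $c>0$, depending only on the model, such that $j$ uniform steps give probability at least $c$ to each state of the appropriate cyclic class. Condition on the private simulation. The two states fail to meet within the window with probability at most
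$$\varepsilon+(1-c)^{\lfloor (H-1)/j\rfloor}.$$

After they meet, the two forward trajectories agree up to a shift by $q_f$. The backward chains start from the same final state and read the same states and actions. They can therefore be coupled to agree down to the meeting time. On this event the two reward paths differ by $O((H_0+q_f)/T)$.

Letting $T\to\infty$, then $H\to\infty$ and $\varepsilon\to0$, proves the inclusion. □
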